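# Multi-parameter Bandit Mechanisms with Stationary Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pay-per-click auctions that must learn click rates, when advertisers have several ads each and need not believe that clicks are i.i.d. Babaioff, Kleinberg and Slivkins (2013) showed that truthfulness for every click realization allows no worst-case improvement over picking one of an advertiser's ads at random. They left open the optimal approximation under i.i.d. beliefs.

We find the exact approximation ratio for three classes of beliefs between these extremes. Values lie in $[0,1]$, truthfulness is in expectation, and welfare is measured on i.i.d. instances as the horizon $T$ grows. If the largest advertiser has $k$ ads, the optimal ratio is

- $1$, for stationary beliefs under which different ads are independent;
- $\max\{1,k/2\}$, for stationary time-reversible beliefs;
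- $k$, for all stationary beliefs.

In the first case, our mechanism has regret $O(m^{3/2}\sqrt T\log^2T)$ with $m$ ads. It is exactly truthful under arbitrary stationary dependence over time, with no mixing assumption. On every realization, the gain from misreporting obeys the same $O(m^{3/2}\sqrt T\log^2T)$ bound. The lower bounds already hold for three-state hidden Markov beliefs arbitrarily close to a single i.i.d. distribution.

**Keywords.** mechanism design, multi-armed bandits, cyclic monotonicity, stationary processes, time reversal.

## 1 Introduction

This paper asks what advertisers must believe about clicks in order for a truthful auction to be able to learn. We show that two assumptions together suffice for square-root regret: the click process is stationary, and different ads are independent. If either is dropped, an exactly truthful mechanism cannot learn which of an advertiser's ads to show.

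We use the multi-parameter multi-armed bandit (MAB) model of Babaioff, Kleinberg and Slivkins [2]. Each agent owns several ads and reports, once, a value per click for each. The mechanism displays at most one ad per round and sees only whether that ad is clicked.

The transformation in [2] supplies payments for any cyclically monotone allocation rule, so the difficulty is to find a good rule. That paper considers two requirements. *Ex-post* truthfulness covers every belief about clicks, and is shown there to preclude nontrivial approximation. *Stochastic* truthfulness covers only i.i.d. beliefs. For it, [2] obtains a modest improvement over random allocation and poses the optimal approximation as an open problem.

**Beliefs between the two extremes.** An advertiser may expect clicks to come in bursts, or to follow cycles. A guarantee for i.i.d. beliefs gives that advertiser no reason to bid truthfully. We therefore require truthfulness for every belief in a given class.

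The *optimal ratio* of a class is the smallest $\alpha\ge1$ for which such mechanisms obtain welfare $\mathrm{OPT}/\alpha-o(T)$ on all i.i.d. instances. Here $\mathrm{OPT}$ is the welfare of the best fixed ad, values lie in $[0,1]$, and the set of ads is fixed. Let $k$ be the largest number of ads of one agent. Our results are as follows.

| Beliefs for which the mechanism is truthful | Optimal ratio | Where |
|---|---|---|
| Stationary, independent across ads | $1$ | Theorem 4.1 |
| Stationary and time-reversible | $\max\{1,k/2\}$ | Theorems 5.1, 6.1 |
| Stationary | $k$ | Theorems 4.1, 5.1 |
| Independent across ads, not necessarily stationary | $k$ | Theorem 5.1; upper bound from [2, 3] |

The first and third rows are cases of one formula. Suppose the ads are split into known, mutually independent groups, with arbitrary stationary dependence inside each group. Then the optimal ratio is the largest number of ads that one agent has in one group (Corollary 5.2).

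The first row includes i.i.d. beliefs, so it answers the question of [2] asymptotically for bounded values. Its regret, $O(m^{3/2}\sqrt T\log^2T)$, has the best possible dependence on $T$ up to logarithms, even without incentives [1]. The same mechanism is approximately truthful for every belief: on any realization, an agent gains at most $O(m^{3/2}\sqrt T\log^2T)$ by lying.

Our lower bounds concern exact truthfulness. We do not claim that the factor $m^{3/2}$, or the $T^{2/3}$ error term in the reversible case, is optimal. Our payments come from [2] and share its large but rare rebates.

**Techniques.** The expected number of clicks on ad $j$ is a linear combination of probabilities of click patterns that *end* with a click on $j$. Truthfulness requires the vector of expected clicks to be a gradient in the bids. Thus several bids of one agent can interact only if the beliefs force identities between patterns with different last ads.

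Shifting time preserves the last ad. Reversing time exchanges the first and last ads, which lets bids interact in pairs. Shifting each ad separately can make any ad last. This explains the ratios $k$, $k/2$ and $1$.

To obtain square-root regret, we first build an elimination rule that delivers clicks at declared rates. It would become cyclically monotone on every realization if, in a few rounds, the decision to show an ad could use the future clicks of other ads. With small probability, the mechanism instead runs an *audit*, in which it observes those other ads first and serves the given ad later. Under independence and stationarity, this has the same expected effect as looking ahead.

**Related work.** MAB mechanisms with one ad per agent were introduced in [4, 5]. For that case, Babaioff, Kleinberg and Slivkins [3] obtain ex-post truthfulness with square-root regret on i.i.d. clicks. Hu and Simchi-Levi [8] recently achieved square-root regret on adversarial clicks as well. Beliefs are therefore no obstacle when $k=1$. Wilkens and Sivan [14] study single-call payments for maximal-in-distributional-range rules, and Kandasamy et al. [9] learn VCG outcomes with asymptotic truthfulness in a different feedback model. We know of no published mechanism for the model of [2] that is exactly truthful and has sublinear regret.

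Several ingredients have precedents. The use of bid-independent designated rounds and nested confidence intervals follows [3]. Liu et al. [10] withhold impressions to obtain truthfulness when click rates are known. Matching delivered clicks to declared rates is akin to calibration [7]. Dughmi et al. [6] obtain exact incentives from an unbounded number of i.i.d. samples using Bernoulli factories. Nissim et al. [11] repair approximate incentives by occasionally running a second mechanism. Their second mechanism creates a strict preference for the truth, whereas ours cancels the error exactly.

Our impossibility proof develops the last-round argument of [2], and the role of time reversal is analogous to its role in Onsager's reciprocal relations [12]. Work on restless bandits, such as [13], competes with adaptive policies. Our benchmark is the best fixed ad throughout.

## 2 Preliminaries

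**Problem formulation.** There are $n$ agents, $m$ ads and a known horizon $T\ge3$. Each ad $j$ belongs to one agent and has a private value per click $v_j\in[0,1]$. Bids $b\in[0,1]^m$ are submitted before the first round. A superscript $i$ restricts a vector to the ads of agent $i$.

A *realization* $\rho\in\{0,1\}^{[T]\times[m]}$ specifies whether ad $j$ would be clicked in round $t$. In each round, a randomized allocation rule either skips or displays one ad $j$ and observes $\rho(t,j)$. Rules are measurable in the bids. Let $C_j(b,\rho)$ be the expected number of clicks on ad $j$. Agents are risk-neutral and have quasi-linear utility.

**Beliefs.** A *belief* is a distribution $D$ over realizations, independent of the bids and of the mechanism's coins. Write $C(b,D)=\mathbb E_{\rho\sim D}\,C(b,\rho)$. A mechanism is *truthful for a class* if, for each $D$ in the class and all bids of the others, truthful bidding maximizes an agent's expected utility. It is then truthful for mixtures of these beliefs too.

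Under the *i.i.d. belief* $D_\mu$, all entries of $\rho$ are independent and $\mathbb E\,\rho(t,j)=\mu_j$. A belief is *stationary* if it is the restriction to $[T]$ of a stationary $\{0,1\}^m$-valued process on $\mathbb Z$. It is *reversible* if this process can also be chosen invariant under $t\mapsto-t$.

For a partition $\mathcal G$ of the ads into groups, $\mathrm{Stat}(\mathcal G)$ is the class of stationary beliefs under which the groups are mutually independent. Let $k(\mathcal G)$ be the largest number of ads that one agent has in one group.

**Welfare.** Given click rates $\mu$, let $\mathrm{OPT}=T\max_jv_j\mu_j$. Our welfare guarantees need only a concentration property. For $\Lambda\ge\log T$, call $\rho$ *$\Lambda$-regular with rates $\mu$* if, for every ad $j$ and interval $I$ of rounds,
$$\Big|\sum_{t\in I}\rho(t,j)-\mu_j|I|\Big|\le\sqrt{\Lambda\mu_j|I|}+\Lambda .$$
If $m\le T$, Bernstein's inequality shows that $\rho\sim D_\mu$ is $O(\log T)$-regular with probability at least $1-1/T$.

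**Lemma 2.1.** *There is an absolute constant $c\ge1$ with the following property. Let $\rho$ be $\Lambda$-regular with rates $\mu$, fix an ad $j$, and sample each round independently with probability $\gamma$. With probability at least $1-T^{-4}$, for every interval $I$, the number $X(I)$ of sampled clicks on $j$ in $I$ satisfies*
$$\big|X(I)/\gamma-\mu_j|I|\big|\le c\big(\sqrt{\Lambda\mu_j|I|/\gamma}+\Lambda/\gamma\big).$$

*Proof.* The variable $X(I)$ is binomial with $S=\sum_{t\in I}\rho(t,j)\le2\mu_j|I|+2\Lambda$ trials. Bernstein's inequality and a union bound give $|X(I)/\gamma-S|=O(\sqrt{S\Lambda/\gamma}+\Lambda/\gamma)$ for all $I$. Now apply regularity. ∎

**Truthfulness characterization.** A map $y$ from an agent's bids to its click vectors is *cyclically monotone* (CMON) if
$$\sum_{\ell=1}^L(x^{(\ell)}-x^{(\ell+1)})\cdot y(x^{(\ell)})\ge0$$
for every cycle of bids $x^{(1)},\dots,x^{(L+1)}=x^{(1)}$. We call $C$ CMON if $b^i\mapsto C^i(b)$ is CMON for every $i$ and $b^{-i}$. By Rochet's theorem [15], the expected payments
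$$b^i\cdot C^i(b)-\int_0^1b^i\cdot C^i(xb^i,b^{-i})\,dx \tag{1}$$
then make truthful bidding optimal.

CMON is preserved by nonnegative combinations, by integrals, and by adding a bid-independent vector. Our basic example is an *affine maximizer*. It returns the vector $y$ from a pair $(y,a)$ maximizing $b^i\cdot y+a$ over a list that does not depend on $b^i$.

**Implicit payment computation.** The transformation of [2, 3] has a parameter $\delta\in(0,1)$. Independently for each agent, it sets $\chi_i=1$ with probability $1-\delta$. Otherwise it draws $\chi_i$ from the density $(1-\delta)x^{-\delta}$ on $(0,1)$. It runs the allocation rule once, on the bids $\chi_ib^i$. Agent $i$ pays the reported value of its clicks, multiplied by $1-1/\delta$ if $\chi_i<1$. We take $\delta=1/(nT)$.

**Theorem 2.2** ([2], Section 3). *If $C(\cdot,D)$ is CMON, the transformed mechanism is truthful under $D$. Its payments use only observed clicks, and a truthful agent has nonnegative utility on every run. The transformation loses at most $1$ in expected welfare.*

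The proof in [2] treats one distribution $D$ at a time, as stated here. We also need an approximate version.

**Lemma 2.3.** *Fix $\rho$. Suppose that $\|C(b,\rho)-C^*(b)\|_1\le E$ for all $b$, where $C^*$ is measurable and CMON. Then, on $\rho$, no agent gains more than $4E$ in expectation by misreporting to the transformed mechanism.*

*Proof.* If $x$ is uniform on $[0,1]$, then $x\chi_i$ has density at $z$ equal to
$$(1-\delta)+\delta\int_z^1(1-\delta)y^{-\delta-1}\,dy=(1-\delta)z^{-\delta}.$$
This is the density of $\chi_i$ given $\chi_i<1$. Hence, for any rule, the expected payment is (1) applied to $\widetilde C$, the average of $C(\cdot,\rho)$ over the rescaled bids. The agent's utility is therefore
$$(v^i-b^i)\cdot\widetilde C^i(b)+\int_0^1b^i\cdot\widetilde C^i(xb^i,b^{-i})\,dx.$$
Replacing $C$ by $C^*$ changes this by at most $2E$. Rescaling preserves CMON, so after the replacement the expression is maximized at $b^i=v^i$. ∎

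## 3 The audit transformation

This section gives a general way to turn a nearly CMON rule into one that is exactly CMON for all of $\mathrm{Stat}(\mathcal G)$. Let $N=\lfloor T/3\rfloor$.

**Marks and records.** Fix positive numbers $\gamma_1,\dots,\gamma_R$ with sum at most $1/(4m)$. Independently give each round $t\le N$ a *mark* $\sigma_t$. It equals $(j,r)$ with probability $\gamma_r$, for each ad $j$ and each $r\le R$, and is blank otherwise.

The *record* of a set of ads lists the rounds $t$ whose mark $(j',r)$ names an ad of the set, together with that mark and $\rho(t,j')$. For an ad $j$ in group $g$, define:

- $\mathcal O_j$, the record of the ads outside $g$ over all $N$ rounds;
- $\mathcal I_{j,t}$, the record of the ads in $g$ over the rounds before $t$.

We call a mark *outside* if it names an ad outside $g$. Let $\Gamma_j\le1/4$ be the probability of an outside mark.

An $N$-round rule with click vector $C^0$ is *$B$-correctable* if there are measurable functions $\kappa_{j,t}$ with two properties. First, for each $\rho$, the vector with coordinates
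$$C^*_j(b,\rho)=C^0_j(b,\rho)+\mathbb E_\sigma\sum_{t=1}^N\rho(t,j)\,\kappa_{j,t}(b,\mathcal O_j,\mathcal I_{j,t}) \tag{2}$$
is CMON. Second, for all $j$, $b$ and $\mathcal O$,
$$\sum_{t=1}^N\max_{\mathcal I}|\kappa_{j,t}(b,\mathcal O,\mathcal I)|\le B, \tag{3}$$
where the maximum is over records that can occur together with $\mathcal O$. The corrections may be negative, and may depend on the future of the other groups.

**Theorem 3.1.** *Given a $B$-correctable rule with $B>0$, let $p=12mB/(N+12mB)$. There is a $T$-round rule with the following properties.*

*(a) [Structure] With probability $1-p$, it runs the given rule afresh on each of three consecutive blocks of $N$ rounds.*

*(b) [Incentives] It is CMON under every $D\in\mathrm{Stat}(\mathcal G)$.*

*(c) [Arbitrary clicks] For every realization, its click vector is uniformly within $O(mB)$, in $\ell_1$, of a CMON click vector.*

*Proof.* With the remaining probability $p$, choose an ad $j$ uniformly and run the following audit. Let $g$ be the group of $j$. Rounds for which no display is specified are skipped.

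1. In block 1, draw marks and display the marked ad whenever it is outside $g$. This yields $\mathcal O_j$.
2. In each round $s$ of blocks 2 and 3, independently draw $J_s$. It equals each ad with probability $1/(2m)$, and is *free* with probability $1/2$. If $J_s$ is an ad, display it.
3. In each free round $s$ of block 3, display $j$ with probability
$$\frac12+\frac1{2B}\sum_{t=1}^N\kappa_{j,t}\big(b,\mathcal O_j,\mathcal I^{(s)}_t\big). \tag{4}$$

The record $\mathcal I^{(s)}_t$ is built by treating round $s$ as if it were round $t$. Put $\Delta=s-t$. Consider each $t'<t$ whose block-1 mark is not outside. If $J_{t'+\Delta}$ is an ad $j'\in g$, then, with fresh randomness, give $t'$ the mark $(j',r)$ with probability $2m\gamma_r/(1-\Gamma_j)$ and record the click $\rho(t'+\Delta,j')$. In all other cases $t'$ is blank.

These marking probabilities sum to less than one. All recorded clicks were observed, since $N<t'+\Delta<s$. By (3), expression (4) lies in $[0,1]$.

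Fix $s,t$ and $D\in\mathrm{Stat}(\mathcal G)$. Given the outside marks, each remaining round $t'<t$ independently receives mark $(j',r)$, for $j'\in g$, with probability $\gamma_r/(1-\Gamma_j)$. So the marks have their original joint distribution, independently of $\rho$. Also, shifting the clicks of group $g$ by $\Delta$ leaves their joint distribution with the other groups unchanged. Thus
$$\big(\mathcal O_j,\mathcal I_t^{(s)},\rho(s,j)\big)\quad\text{has the same distribution as}\quad\big(\mathcal O_j,\mathcal I_{j,t},\rho(t,j)\big).$$
The first triple is independent of $J_s$.

The second term of (4) is the only part of the audit that depends on bids. By (2), its total contribution to the expected clicks on $j$ is
$$\frac pm\cdot\frac N2\cdot\frac1{2B}\big(C_j^*(b,D)-C_j^0(b,D)\big)=3(1-p)\big(C_j^*(b,D)-C_j^0(b,D)\big).$$
By stationarity, the three ordinary runs contribute $3(1-p)C_j^0(b,D)$. The total click vector is therefore $3(1-p)C^*(b,D)$ plus a bid-independent vector. This proves (b).

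For (c), compare with $1-p$ times the sum of $C^*$ over the three blocks. The $\ell_1$ difference is at most $3mB+pT=O(mB)$. ∎

## 4 Multi-parameter MAB mechanisms: square-root regret for stationary beliefs

Our main positive result is the following.

**Theorem 4.1.** *Let values lie in $[0,1]$. Fix a partition $\mathcal G$ and $\Lambda\ge\log T$, and put $E=m^{3/2}\sqrt{\Lambda T}\log^{3/2}T$. There is a mechanism with the following properties.*

*(a) [Incentives] It is truthful for $\mathrm{Stat}(\mathcal G)$ and individually rational on every run.*

*(b) [Performance] On every $\Lambda$-regular realization, its expected welfare under truthful bidding is at least $\mathrm{OPT}/k(\mathcal G)-O(E)$. For a suitable $\Lambda=\Theta(\log T)$, its expected welfare on every i.i.d. instance is at least*
$$\mathrm{OPT}/k(\mathcal G)-O(m^{3/2}\sqrt T\log^2T).$$

*(c) [Arbitrary clicks] On every realization, no agent can increase its expected utility by more than $O(E)$ by misreporting.*

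When every group is a single ad, $k(\mathcal G)=1$ and (b) is a regret bound.

### 4.1 The allocation rule

We may assume $m^3\Lambda\log T\le T/4$, since otherwise skipping every round suffices. Let $R\ge1$ be the largest integer with $2^{-R}\ge\sqrt{m^3\Lambda\log T/T}$. For *levels* $r=1,\dots,R$, set
$$\varepsilon_r=2^{-r},\qquad\varepsilon=\varepsilon_R,\qquad\gamma_r=\frac{\varepsilon}{8m\varepsilon_r},\qquad h=8\Big\lceil\frac{Km\Lambda}{\varepsilon}\Big\rceil,\qquad t_r=2^rh .$$
Here $K$ is a sufficiently large absolute constant. Then $\sum_r\gamma_r\le1/(4m)$, and
$$\Lambda/\gamma_r\le\varepsilon_rh/K. \tag{5}$$

The *base rule* runs for $N$ rounds and uses the marks of Section 3. For an interval $I$, let
$$Y_{j,r}(I)=\gamma_r^{-1}\,\big|\{t\in I:\ \sigma_t=(j,r),\ \rho(t,j)=1\}\big|.$$
In rounds $t\le t_1$, the rule displays the marked ad, if there is one. The *phase* $\phi(t)$ of a later round is the largest $r$ with $t_r<t$. Levels with $t_r\ge N$ are never used.

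We describe the later rounds as though all marked clicks were visible. Lemma 4.2(a) shows that the rule can be run with the clicks it actually observes.

**Monitors.** For each ad $j$ and level $r$, a *monitor* runs in rounds $t>t_r$. It tries to collect clicks at a *rate* $\theta_{j,r}$, defined below, which is a nonnegative multiple of $\varepsilon_r$. It keeps a *balance*, initially $0$. Round $t$ adds $x_{j,r}(t)-1$ to the balance, where the *progress* $x_{j,r}(t)$ is as follows.

- If $\theta_{j,r}=0$, the monitor is always *closed*, and $x_{j,r}(t)=1$.
- If $\theta_{j,r}>0$, the monitor is *open* in round $t$ when its balance at the start of the round is at most $h$. Its progress is
$$x_{j,r}(t)=\frac{\mathbf 1\{\text{open}\}\,\mathbf 1\{\sigma_t=(j,r)\}\,\rho(t,j)}{\gamma_r\theta_{j,r}}.$$

The monitor *fails* at the end of the first round in which its balance falls below $-h$. By (5), progress is at most $h$ per round. The balance therefore stays in $[-2h,2h]$ up to and including the round of failure.

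**Rates.** Set $\theta_{j,1}=0$. Given $\theta=\theta_{j,r}$, let $\ell=h\theta/(8\varepsilon_r)$, which is an integer, and form the estimate
$$\hat\mu=\begin{cases}Y_{j,R}((0,t_1])/t_1,&\theta=0,\\[2pt] (\theta/\ell)\sum_{t_r<t\le t_r+\ell}x_{j,r}(t),&\theta>0.\end{cases}$$
Set $\theta_{j,r+1}=\theta+a\varepsilon_{r+1}$, where $a$ is the largest element of $\{1,2,3,4\}$ for which this is at most $\hat\mu-2\varepsilon_{r+1}$. If there is none, take $a=0$.

All rates are at most $2$, so the estimate is available by round $t_{r+1}$. On every realization,
$$0\le\theta_{j,r+1}-\theta_{j,r}\le4\varepsilon_r-4\varepsilon_{r+1}. \tag{6}$$

**Offers.** The *depth* $d_j(t)$ is the largest $r\le\phi(t)$ such that none of the monitors $(j,1),\dots,(j,r)$ has failed before round $t$. It is well defined because monitor $(j,1)$ never fails. The depth equals the phase until the ad's first failure, and never increases afterwards. It thus has at most $2R$ intervals of constancy.

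For each possible mark $\omega$, ad $j$ has an *$\omega$-offer* in round $t$, consisting of a level and a bonus.

- If $\omega=(j,r)$ and $r\le d_j(t)$, the offer is a *probe*, with level $r$ and bonus $8\varepsilon_r$.
- Otherwise it is *ordinary*, with level $d_j(t)$ and bonus $4\varepsilon_{d_j(t)}-4\varepsilon_{\phi(t)}$.

The *score* of an offer of level $r$ is $b_j\theta_{j,r}$ plus its bonus. In round $t$, the $\sigma_t$-offer with the highest score wins. Ties go first to the marked ad and then to the lowest index. The winner is displayed if its monitor at the offered level is open. Otherwise the round is skipped.

The monitors, rates and offers of an ad are functions of its own record. They do not depend on any bid.

**Lemma 4.2.** *Suppose $k(\mathcal G)=1$, and let $B=180mR^2h$.*

*(a) The base rule can be run using only the clicks of displayed ads.*

*(b) It is $B$-correctable.*

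*(c) On a $\Lambda$-regular realization with rates $\mu$, its expected welfare at $b=v$ is at least $N\max_jv_j\mu_j-O(R\varepsilon N+mB)$.*

*Proof of Theorem 4.1.* For each agent and each group in which it has ads, retain one of those ads uniformly at random and discard the rest. The best ad is retained with probability at least $1/k(\mathcal G)$. On the retained ads, apply Theorem 3.1 to the base rule. Then add payments by Theorem 2.2.

The selection ignores bids, so it preserves CMON. This gives (a). We have $R=O(\log T)$, and both $R\varepsilon T$ and $mB=O(m^3R^2\Lambda/\varepsilon)$ are $O(E)$. Audits cost at most $pT=O(mB)$ in welfare, and each block of a regular realization is regular. This gives (b). Part (c) follows from Theorem 3.1(c) and Lemma 2.3. ∎

### 4.2 Proof of the main technical lemma (Lemma 4.2)

*Proof of Lemma 4.2(a).* Let $U_j(t)$ be the score of the ordinary offer of ad $j$. Let $U'_{j,r}=b_j\theta_{j,r}+8\varepsilon_r$ be the score of its level-$r$ probe. By (6) and $b_j\le1$, the quantity $b_j\theta_{j,r}+4\varepsilon_r$ is nonincreasing in $r$. This has three consequences.

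1. $U_j(t)$ is nondecreasing in $t$. This is immediate when the depth stays the same or falls. When the depth rises, the bonus is zero before and after, and the rate does not fall.
2. $U'_{j,r}$ is nonincreasing in $r$.
3. If $d_j(t)\ge r-1$, then $U_j(t)\le U'_{j,r}$.

Hence $z(t)=\max_jU_j(t)$ is nondecreasing, and the winning score in round $t$ is at least $z(t)$.

For each ad keep a cutoff $q_j$, initially infinite. When a probe of $j$ at a level $r<q_j$ loses, set $q_j=r$. Such a probe loses to a strictly higher ordinary score. From then on,
$$U'_{j,q_j}<z(t). \tag{7}$$
We show by induction that, at the start of round $t$, the rule knows $\min\{d_j(t),q_j-1\}$ and the full histories of the monitors of $j$ up to that level. This holds at $t=t_1+1$.

Exclude ad $j$ from round $t$ if $d_j(t)\ge q_j-1$ and the mark is not $(j,r)$ for any $r<q_j$. The rule can check this condition. By (7) and items 2 and 3, an excluded ad cannot win. For any other ad, either the depth is known or the offer is a probe at a known level. In both cases, its offer and the state of the offered monitor are known. So the rule can determine its action.

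Among the known monitors, only the one named by $\sigma_t$ can depend on a click in round $t$. Its ad is making a probe. If the probe wins, the click is observed whenever the monitor is open. If it loses, the cutoff drops and that monitor is no longer needed. Finally, the rate of a new level is computed from the preceding monitor or from the first $t_1$ rounds. This completes the induction. ∎

*Proof of Lemma 4.2(b).* We measure time for each ad by its progress, and compare offers at equal values of these clocks.

**Clocks.** Fix a mark $\omega$. Consider the monitor at the level of the $\omega$-offer of $j$ in round $t$. Write $\theta_j^\omega(t)$ for its rate, $o_j^\omega(t)$ for the indicator that it is open, and $x_j^\omega(t)$ for its progress. Progress is always computed from the actual marks. Define
$$V_j^\omega(t)=t_1+\sum_{t_1<s\le t}x_j^\omega(s),\qquad H=9Rh.$$
On an interval of constant depth, $V_j^\omega(t)-t$ changes by the change in balance of one monitor. That monitor has not failed before any round of the interval, so the change is at most $4h$ in absolute value. Hence
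$$|V_j^\omega(t)-t|\le8Rh\le H-1. \tag{8}$$
For real $u\in(t_1,N-H]$, let $\tau_j^\omega(u)$ be the first round $t$ with $V_j^\omega(t)\ge u$. By (8), it exists and is within $H$ of $u$.

**Virtual auctions.** For an agent $i$, define the *virtual auction* $(i,\omega,u)$ as follows. If a group contains an ad $j$ of agent $i$, all ads of the group submit their $\omega$-offers from round $\tau_j^\omega(u)$. There is at most one such $j$, since $k(\mathcal G)=1$. The remaining groups submit their $\omega$-offers from round $\lceil u\rceil$. Scores and ties are treated as before.

For an ad $j$ of agent $i$, let
$$Z_j(b)=\sum_\omega\Pr[\omega]\int_{(t_1,N-H]}\theta_j^\omega\big(\tau_j^\omega(u)\big)\,\mathbf 1\{j\text{ wins }(i,\omega,u)\}\,du .$$
Fix $\rho$ and the marks. The offers in a virtual auction do not depend on bids, and the integrand credits the winner with the coefficient of its bid in its score. So each virtual auction $(i,\omega,u)$ is an affine maximizer for agent $i$. It follows that $Z$ is CMON.

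Let $c_j(\rho)$ be the expected number of clicks on $j$ in the first $t_1$ rounds, which is bid-independent. Then $C_j^*=c_j+\mathbb E_\sigma Z_j$ defines a CMON vector. It remains to express it in the form (2).

**The correction.** Fix an ad $j$ of agent $i$, in group $g$. Given the past, the base rule displays $j$ in round $t>t_1$ with probability
$$w(t)=\sum_\omega\Pr[\omega]\,o_j^\omega(t)\,\mathbf 1\{j\text{ wins among the }\omega\text{-offers of round }t\}.$$

Suppose that $o_j^\omega(t)=1$ and the offered level is $r$. A click on $j$ with mark $(j,r)$ would move the clock across the interval
$$J=\Big(V_j^\omega(t-1),\ V_j^\omega(t-1)+\frac1{\gamma_r\theta_{j,r}}\Big].$$
Let $f^\omega(t)$ be the fraction of points $u\in J$ such that $u\le N-H$ and $j$ wins the following comparison. Group $g$ submits its $\omega$-offers from round $t$, and the other groups submit their offers from the virtual auction $(i,\omega,u)$. If $o_j^\omega(t)=0$, put $f^\omega(t)=0$. Define
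$$w^*(t)=\sum_\omega\Pr[\omega]f^\omega(t),\qquad e_t=\frac{\mathbf 1\{\sigma_t\text{ is not outside}\}}{1-\Gamma_j}.$$
The quantities $w(t)$, $f^\omega(t)$, $e_t$ and the offered level $r=r(\omega,t)$ are all functions of $(b,\mathcal O_j,\mathcal I_{j,t})$.

Splitting the integral in $Z_j$ according to the value of $\tau_j^\omega(u)$ gives
$$Z_j=\sum_\omega\Pr[\omega]\sum_{t>t_1}\rho(t,j)\,\frac{\mathbf 1\{\sigma_t=(j,r)\}}{\gamma_r}\,f^\omega(t).$$
Given $\rho$, $\mathcal O_j$ and $\mathcal I_{j,t}$, the probability that $\sigma_t=(j,r)$ is $\gamma_re_t$. Therefore
$$C_j^*=c_j+\mathbb E_\sigma\sum_{t>t_1}\rho(t,j)\,e_t\,w^*(t).$$
For fixed $\rho$, the weight $w(t)$ depends only on earlier marks, and $\mathbb E\,e_t=1$. So the same formula with $w$ in place of $w^*$ gives $C_j^0$. Thus (2) holds with
$$\kappa_{j,t}=e_t\big(w^*(t)-w(t)\big)\quad\text{for }t>t_1,$$
and $\kappa_{j,t}=0$ for $t\le t_1$.

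**Its size.** Call a round $s>t_1$ a *change* if $s=N$, or if the phase or the depth of an ad outside $g$ differs between rounds $s$ and $s+1$. The changes are determined by $\mathcal O_j$. There are at most $1+R+2R(m-1)\le2mR$ of them.

Suppose $t$ is farther than $3H$ from every change. By (8), every $u\in J$ is within $2H$ of $t$. Hence $u\le N-H$, and the outside offers in $(i,\omega,u)$ come from rounds within $3H$ of $t$. These offers equal those of round $t$. So $w^*(t)=w(t)$, whatever $\mathcal I_{j,t}$ is.

In the remaining rounds, $|\kappa_{j,t}|\le4/3$. The left side of (3) is therefore at most $\frac43\cdot2mR(6H+1)\le B$. ∎

For part (c), Lemma 2.1 and (5) show that, if $K$ is large enough, the following holds with probability at least $1-1/T$:
$$\big|Y_{j,r}(I)-\mu_j|I|\big|\le\tfrac1{32}\big(\sqrt{\mu_j|I|\varepsilon_rh}+\varepsilon_rh\big)\quad\text{for all }j,r,I. \tag{9}$$

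**Claim 4.3.** *Under (9), no monitor fails. Moreover, every rate in use satisfies $\theta_{j,r}\ge\mu_j-4\varepsilon_r$, and every positive one satisfies $\theta_{j,r}\le\mu_j-\varepsilon_r$.*

*Proof.* Drop the index $j$. We prove the bounds on rates by induction. They hold for $r=1$. Assume them for $\theta=\theta_r$. We first show that $|\hat\mu-\mu|\le\varepsilon_{r+1}$.

If $\theta=0$, then $\mu\le4\varepsilon_r$. By (9) at level $R$ with $|I|=2h$, the error is at most $(\sqrt2+\frac12)\varepsilon_r/32\le\varepsilon_{r+1}$.

If $\theta>0$, then $\varepsilon_r\le\theta$ and $\mu\le5\theta$. On each prefix of $(t_r,t_r+\ell]$, the right side of (9) is at most $\theta h/16$. The balance there is at most
$$(\mu-\theta)\ell/\theta+h/16\le h/2+h/16.$$
So the monitor stays open, and $\hat\mu=Y_r((t_r,t_r+\ell])/\ell$. The error is at most $\theta h/(16\ell)=\varepsilon_{r+1}$.

Now consider the update. If $a>0$, the new rate is at most $\hat\mu-2\varepsilon_{r+1}\le\mu-\varepsilon_{r+1}$. If $a=0$, the upper bound is inherited. If $a<4$, maximality of $a$ gives $\theta_{r+1}>\hat\mu-3\varepsilon_{r+1}\ge\mu-4\varepsilon_{r+1}$. If $a=4$, this lower bound follows from the one for $\theta_r$. This completes the induction.

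Suppose that a monitor with rate $\theta>0$ fails in round $t$. Let $s\ge t_r$ be the last earlier time at which its balance was nonnegative. The monitor is open throughout $I=(s,t]$, so $Y_r(I)<\theta|I|-\theta h$. But $\theta+\varepsilon_r\le\mu\le5\theta$ and (9) give
$$Y_r(I)-\theta|I|\ \ge\ \varepsilon_r|I|-\tfrac1{32}\sqrt{5\theta h\cdot\varepsilon_r|I|}-\tfrac1{32}\theta h\ \ge\ -\big(\tfrac5{4096}+\tfrac1{32}\big)\theta h,$$
a contradiction. ∎

*Proof of Lemma 4.2(c).* Assume (9), and write $v^*=\max_jv_j\mu_j$. By Claim 4.3, offers are constant within each phase, and ordinary offers have bonus zero.

Take $u\in(t_1,N-H]$ farther than $H$ from every $t_r$. This excludes a subset of $[0,N]$ of measure $O(RH)$. The virtual auctions at $u$ all use offers from one phase $\phi$, so they are the same for all agents. The winning score is at least $v^*-4\varepsilon_\phi$. The winner's bonus, averaged over $\omega$, is at most $m\sum_r8\gamma_r\varepsilon_r=R\varepsilon$.

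Each phase $r<R$ has length at most $h/\varepsilon_r$. Integrating over $u$ gives
$$v\cdot Z(v)\ge Nv^*-O(RH+R\varepsilon N).$$
Since $Z\ge0$, failure of (9) costs at most $1$ in expectation. Finally, $C_j^0\ge C_j^*-B$ for every $j$, by (2) and (3). ∎

## 5 Multi-parameter MAB mechanisms: impossibility results near i.i.d. beliefs

We now show that the ratio in Theorem 4.1 is optimal. The proof needs only small perturbations of one i.i.d. belief.

Fix a set $A$ of $k$ ads belonging to one agent, a number $\mu\in(0,1]$, and any $\zeta\in(0,1)$. In this section, $D_\mu$ gives every ad the rate $\mu$. We consider three classes of beliefs. In each, ads outside $A$ have i.i.d. clicks of rate $\mu$, independently of everything else.

- **Drifting beliefs.** All clicks in $A$ are independent. Their probabilities may depend on the round and the ad, but are within $\zeta$ of $\mu$.
- **Hidden Markov beliefs.** Clicks in $A$ are independent given a stationary Markov chain on three states. Each state specifies click probabilities within $\zeta$ of $\mu$. Each row of the transition matrix is within total variation distance $\zeta$ of the stationary distribution.
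- **Reversible hidden Markov beliefs.** These are the beliefs of the preceding class whose chain is reversible.

**Theorem 5.1.** *Consider a mechanism that is truthful for one of these classes. Let $d=1$ for the first two classes and $d=2$ for the third. There is an ad $j\in A$ with the following property. For every $x\in(0,1)$, if $v_j=x$ and all other values are zero, the expected welfare under $D_\mu$ is at most*
$$\frac{d}{k(1-x)}\,\mathrm{OPT}.$$

*Proof.* Set all bids outside $A$ to zero, identify $A$ with $[k]$, and regard $b$ as a point of $[0,1]^k$.

**Words.** A *word* $w$ is a nonempty set of pairs $(t,j)\in[T]\times A$ with distinct rounds. Its *first* and *last* ads are those in its earliest and latest rounds. Its *span* is the difference between these rounds. A belief $D$ has a *moment vector* $M^D$, with
$$M^D_w=\mathbb E_D\prod_{(t,j)\in w}\rho(t,j).$$

Fix the mechanism's coins and the clicks outside $A$. The indicator that $j$ is displayed and clicked in round $t$ is a sum over possible histories. Each term is $\rho(t,j)$ times factors of the form $\rho(s,j')$ or $1-\rho(s,j')$, with at most one factor for each $s<t$. Expanding and averaging gives
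$$C_j(b,D)=\sum_{w:\ \mathrm{last}(w)=j}c_w(b)\,M^D_w, \tag{10}$$
with bounded measurable coefficients that do not depend on $D$. Use (10) to define $C_j(b,M)$ for any real vector $M$ indexed by words.

**Integrable vectors.** Let $\Phi(b,M)$ be the line integral of $C(\cdot,M)$ from $0$ to $b$, raising the coordinates one at a time in increasing order. Let $\mathcal L$ be the set of vectors $M$ such that, for all $b$ and $j$,
$$\Phi(b,M)-\Phi\big((0,b_{-j}),M\big)=\int_0^{b_j}C_j\big((x,b_{-j}),M\big)\,dx. \tag{11}$$
These conditions are linear in $M$, so $\mathcal L$ is a subspace of a finite-dimensional space. In particular, it is closed. Also, if a vector-valued polynomial lies in $\mathcal L$ on a set with nonempty interior, then all its coefficients lie in $\mathcal L$.

If the mechanism is truthful under $D$, the agent's truthful utility is convex, with the bounded subgradient $C(\cdot,D)$. It therefore equals $\Phi(\cdot,M^D)$ up to a constant, and $M^D\in\mathcal L$.

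We will write $M^{D_\mu}=(\mu^{|w|})_w$ as a sum of vectors in $\mathcal L$, each supported on words whose last ads lie in a set of size at most $d$. By (10) and (11), it will follow that $\Phi(\cdot,M^{D_\mu})$ is a sum of functions of at most $d$ bids each.

**Drifting beliefs.** The moments of distinct words are distinct monomials in the click probabilities. So $\mathcal L$ contains every coordinate vector, and the decomposition is immediate.

**Removing the closeness requirement.** Take any stationary three-state model, with transition matrix $P$, stationary distribution $\pi$ and click probability vectors $y^s$. Replace $P$ and $y^s$ by
$$(1-\lambda)\mathbf 1\pi^{\mathsf T}+\lambda P\qquad\text{and}\qquad(1-\lambda)\mu\mathbf 1+\lambda y^s.$$
This preserves $\pi$, and it preserves reversibility. For $\lambda\in[0,\zeta]$, the new model meets the closeness requirement. Its moments are polynomials in $\lambda$, so we may put $\lambda=1$.

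Thus, for the second class, $\mathcal L$ contains the moment vector of every stationary three-state model. For the third class, it contains that of every reversible one.

In the two constructions below, state $0$ produces no clicks, state $1$ has click probabilities $\mu\mathbf 1$, and state $2$ has click probabilities $y\in[0,1]^k$. Any unspecified transition probability mass stays at the current state.

**Hidden Markov beliefs.** Take
$$P(0,1)=p_0,\qquad P(1,2)=p,\qquad P(2,0)=1.$$
Then $\pi_1/\pi_2=1/p$. Divide the moment vector by $\pi_2$ and let $p_0\to0$. Paths that visit state $0$ between the first and last rounds of a word contribute nothing in the limit. A surviving path can be in state $2$ only in the last round.

For a word of span $\ell$, the coefficient of $y_j$ in the limit is therefore
$$\mathbf 1\{\mathrm{last}(w)=j\}\,\mu^{|w|-1}(1-p)^{\max\{\ell-1,0\}}.$$
Let $p\to0$ and multiply by $\mu$. This shows that the restriction of $M^{D_\mu}$ to words ending in $j$ belongs to $\mathcal L$. These restrictions give the decomposition with $d=1$.

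**Reversible hidden Markov beliefs.** For $p_0,p,q\in(0,1/2)$, take
$$P(0,2)=p_0,\quad P(1,2)=p,\quad P(2,1)=q,\quad P(2,2)=qp,\quad P(2,0)=1-q-qp.$$
The transition graph is a path with loops, so the chain is reversible, and $\pi_1/\pi_2=q/p$. Again divide by $\pi_2$ and let $p_0\to0$. The limit is a sum over paths in $\{1,2\}$ and is a polynomial in $(q,y)$.

Extract the terms of degree one in $q$ and degree two in $y$. Starting in state $1$ contributes a factor $q$, and so does every step taken from state $2$. Degree two in $y$ requires at least two visits to state $2$. The only surviving path therefore starts and ends in state $2$, and stays in state $1$ in between.

This path has weight $qp$ for span $1$, and $qp(1-p)^{\ell-2}$ for span $\ell\ge2$. Take the coefficient of $q$, divide by $p$ and let $p\to0$. We obtain a vector in $\mathcal L$ with coordinates
$$\mathbf 1\{|w|\ge2\}\;y_{\mathrm{first}(w)}\,y_{\mathrm{last}(w)}\;\mu^{|w|-2}.$$
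Its coefficient of $y_jy_{j'}$, multiplied by $\mu^2$, is the restriction of $M^{D_\mu}$ to words of size at least two whose end ads are $j$ and $j'$, in either order. The case $j=j'$ is included.

For words of size one, use the model in which all three states have click probabilities $y$, and take $\mu$ times the coefficient of $y_j$. Together, these vectors give the decomposition with $d=2$.

**Bounding welfare.** Write $\Phi=\Phi(\cdot,M^{D_\mu})$. On $\{0,1\}^k$, it is a polynomial of degree at most $d$. So the average $\psi(s)$ of $\Phi(\mathbf 1_S)$ over sets $S$ of size $s$ is a polynomial in $s$ of degree at most $d$.

We have $\psi(0)=0$. The increments $\Delta_s=\psi(s)-\psi(s-1)$ are nonnegative by (11). Convexity gives
$$\psi(k)\le\sum_{j\in A}C_j(\mathbf 1,D_\mu)\le\mu T.$$
If $d=1$, then $\psi(k)=k\Delta_1$. If $d=2$, the increments form an arithmetic progression, so $\psi(k)=k(\Delta_1+\Delta_k)/2$. In both cases, $\Delta_1\le d\mu T/k$.

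Hence some ad $j$ has $\Phi(\mathbf 1_{\{j\}})\le d\mu T/k$. Since $C_j(x\mathbf 1_{\{j\}},D_\mu)$ is nonnegative and nondecreasing in $x$, (11) gives
$$(1-x)\,C_j(x\mathbf 1_{\{j\}},D_\mu)\le d\mu T/k.$$
The welfare is $x\,C_j(x\mathbf 1_{\{j\}},D_\mu)$ and $\mathrm{OPT}=x\mu T$, which proves the theorem. ∎

For any fixed $\alpha<k/d$, a sufficiently small constant $x$ makes the welfare fall short of $\mathrm{OPT}/\alpha$ by $\Omega(T)$. If $A$ lies inside one group, the hidden Markov beliefs belong to $\mathrm{Stat}(\mathcal G)$. Combining this with Theorem 4.1 gives the exact ratio.

**Corollary 5.2.** *For values in $[0,1]$ and every partition $\mathcal G$, the optimal ratio of $\mathrm{Stat}(\mathcal G)$ is $k(\mathcal G)$.*

For drifting beliefs, the lower bound is matched by the subsampling mechanism of [2]. It keeps one random ad per agent and runs the ex-post truthful mechanism of [3].

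## 6 Multi-parameter MAB mechanisms: the optimal ratio for reversible beliefs

It remains to show that the factor $2$ in Theorem 5.1 can be attained. No independence between ads is assumed in this section.

**Theorem 6.1.** *Let values lie in $[0,1]$, let $k$ be the largest number of ads of one agent, and put $\alpha=\max\{1,k/2\}$. For every $\Lambda\ge\log T$, there is a mechanism with the following properties.*

*(a) [Incentives] It is truthful for all reversible beliefs and individually rational on every run.*

*(b) [Performance] On every $\Lambda$-regular realization, its expected welfare under truthful bidding is at least $\mathrm{OPT}/\alpha-O((m\Lambda)^{1/3}T^{2/3})$.*

*Consequently, the optimal ratio of the reversible beliefs is $\alpha$.*

**The allocation rule.** If an agent has more than two ads, retain a uniformly random pair. The best ad is retained with probability at least $1/\alpha$. It therefore suffices to treat $k\le2$. We may also assume $m\Lambda\le T$. Set $\gamma=(\Lambda/(m^2T))^{1/3}$, so that $m\gamma\le1$.

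Each round, independently, *explores* (displays) each ad with probability $\gamma$, and is *free* with the remaining probability $1-m\gamma$. Let $X_j(I)$ be the number of exploration clicks on $j$ in an interval $I$.

Free rounds among the first two are skipped. The later rounds are split into epochs. After $t$ rounds, the next epoch $I^+$ has length $L=\min\{\lfloor t/2\rfloor,T-t\}$. Let $I^0$ be the $L$ rounds before $I^+$, and $I^-$ the $L$ rounds before $I^0$.

With $c$ from Lemma 2.1, put $a=\lceil2c(\sqrt{\Lambda\gamma L}+\Lambda)\rceil$. Give each ad a *quota* $q_j$, and let $F_j^\pm$ be the fraction of it met in $I^\pm$:
$$q_j=\max\{0,X_j(I^0)-a\},\qquad F_j^\pm=\min\{1,X_j(I^\pm)/q_j\}.$$
When $q_j=0$, set $F_j^\pm=1$.

The winner of the epoch is the ad $j$ maximizing $b_jq_j$, with ties broken by index. Let $j'$ be the other ad of the same agent. If there is none, put $F_{j'}^\pm=1$. In a free round of $I^+$, display $j$ with probability $F_{j'}^-$, provided that $j$ has had fewer than $q_j$ exploration clicks so far in $I^+$. Otherwise skip the round.

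*Proof of Theorem 6.1.* Fix $\rho$ and the history before an epoch with winner $j$. Let $o_t$ indicate that the quota of $j$ has not been met before round $t$. It is independent of the exploration draw in round $t$, so
$$\mathbb E[q_jF_j^+]=\mathbb E\min\{q_j,X_j(I^+)\}=\gamma\sum_{t\in I^+}\rho(t,j)\,\mathbb E\,o_t .$$
The expected number of clicks on $j$ in the free rounds of the epoch is $(1-m\gamma)F_{j'}^-\sum_{t\in I^+}\rho(t,j)\,\mathbb E\,o_t$. Averaging under a belief $D$, every ad $j$ therefore receives
$$\frac{1-m\gamma}{\gamma}\sum_{z}z_j\,\mathbf 1\{j\text{ wins with bids }b\text{ and quotas }z\}\;\mathbb E\big[\mathbf 1\{q=z\}\,F_j^+F_{j'}^-\big] \tag{12}$$
such clicks in expectation. The sum is over possible quota vectors $z$.

Suppose $D$ is reversible. Reflect the clicks and the exploration draws about the midpoint of $I^0$. This preserves their joint distribution on $I^-\cup I^0\cup I^+$, leaves $q$ unchanged, and exchanges $F^+$ with $F^-$. So the expectation in (12) is the same for $j$ as for $j'$.

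For each agent, (12) is thus a nonnegative, bid-independent combination of affine maximizers, one for each $z$. Exploration clicks do not depend on bids. Summing over epochs shows that the rule is CMON under $D$, and Theorem 2.2 gives (a).

For (b), Lemma 2.1 shows that, with probability at least $1-1/T$, we have $|X_j(I)-\gamma\mu_jL|\le a/2$ for every ad and for all three intervals of every epoch. In that event, all $F_j^\pm$ equal $1$ and $q_j\ge\gamma\mu_jL-2a$.

By (12), applied to the fixed realization, an epoch falls short of $L\max_jv_j\mu_j$ by at most
$$m\gamma L+\min\{L,\,2a/\gamma\}+L/T=m\gamma L+O\big(\sqrt{\Lambda L/\gamma}\big).$$
The starting times of the epochs grow geometrically, so $\sum\sqrt L=O(\sqrt T)$. The total loss is
$$O\big(m\gamma T+\sqrt{\Lambda T/\gamma}\big)=O\big((m\Lambda)^{1/3}T^{2/3}\big).$$
Taking $\Lambda=\Theta(\log T)$ gives ratio $\alpha$ on i.i.d. instances. Theorem 5.1 shows that no smaller ratio is possible. ∎
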